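\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title[The worst-case error of the Monge ansatz]{On the worst-case error of the Monge ansatz in
multi-marginal optimal transport with quadratic cost and uniform discrete marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Emami and Pass showed that the quadratic optimal transport problem for $N\geq3$ marginals, each uniform on
$m$ points of $\R^d$, need not have a Monge solution. The errors they observed were at most $4.3\%$; how
large can the error be? We construct three marginals \emph{in the plane} whose minimal Monge cost is at
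least $135/97-O(1/m)$ times the optimal cost. For large $m$ this is an error of more than $39\%$. It
exceeds the error of one third that is the most any metric cost allows for three marginals, while for the
quadratic cost $50\%$ is an upper bound. For $N=m=3$, the case they examined, we prove that the ratio is
at most $7/6$ in every dimension, and that \emph{$7/6$ is attained} when $d\geq3$. Finally, for all $N$,
$d$ and $m\geq2$ the ratio is at most $2-1/(m-1)$, which at $m=2$ is their existence theorem.
\end{abstract}
\maketitle

\section{Introduction}
Let $\mu_1,\dots,\mu_N$ be finitely supported probability measures on $\R^d$, and let
$\Pi(\mu_1,\dots,\mu_N)$ be the set of their couplings. Multi-marginal optimal transport with quadratic
cost is the problem
\begin{equation}\label{eq:K}
K:=\min_{\gamma\in\Pi(\mu_1,\dots,\mu_N)}\int c\,d\gamma,\qquad c(x_1,\dots,x_N)=\sum_{i<j}|x_i-x_j|^2.
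\end{equation}
It is equivalent to the computation of a Wasserstein barycenter of the $\mu_i$ \cite{AC}. We consider
marginals in the set $E_m$ of \emph{$m$-empirical measures}, $\mu_i=\frac1m\sum_{a=1}^m\delta_{x_i^a}$. The
\emph{Monge ansatz} then restricts \eqref{eq:K} to the \emph{Monge plans}
\[
\gamma=\frac1m\sum_{a=1}^m\delta_{(x_1^{\sigma_1(a)},\dots,x_N^{\sigma_N(a)})},
\]
where the $\sigma_i$ are permutations. We write $M$ for the \emph{minimal Monge cost}, the least cost of
such a plan.

For absolutely continuous marginals, the quadratic problem is solved by a map, by a theorem of Gangbo and
\'Swi\k{e}ch \cite{GS}. For $m$-empirical marginals we have $M=K$ if $N=2$, by the Birkhoff--von Neumann
Theorem, and if $d=1$, by monotone rearrangement. Friesecke \cite{F} showed that the ansatz can fail for
$N=m=3$ with another pairwise cost. Emami and Pass \cite{EP} then found, by a random search, that it can
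fail for the quadratic cost with $N=m=3$ and $d=2$; they also proved that $M=K$ whenever $m=2$. In their
example $M$ exceeds $K$ by less than $0.06\%$, and the largest error in about $500$ failures was $4.3\%$.
They proposed quantifying the error rigorously, and raised the possibility that it is small enough for the
ansatz to serve as an approximation.

Some upper bounds come from approximation algorithms, which typically match every marginal to one
reference marginal. When the squared distance in \eqref{eq:K} is replaced by a metric, the argument of
Crama and Spieksma \cite{CS} gives $M\leq\frac43K$ for $N=3$; see \cite{BCS} for general $N$. For the
quadratic cost, one of the $\mu_i$ is always within a factor $2$ of being a barycenter
\cite[Proposition 4.3]{L}, so that $M\leq2K$. Kuroki and Matsui \cite{KM} gave a randomized rounding
procedure with approximation ratio $5/2-3/N$, which is $3/2$ for three marginals. We know of no published
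lower bound on the worst case of $M/K$ that improves on the computations in \cite{EP}.

We show here that the error can be large, even for three marginals in the plane. We construct examples
with $M/K\geq135/97-O(1/m)$, where $135/97>1.39$. The quadratic cost is therefore strictly worse for the
ansatz than every metric cost, and the bound $3/2$ cannot be lowered by as much as $0.11$. Next we turn to
the case $N=m=3$ studied in \cite{EP}. We prove that $M\leq\frac76K$ in every dimension, and give nine
points with integer coordinates in $\R^3$ for which equality holds. Finally, we prove that
$M\leq(2-\frac1{m-1})K$ for all $N$, $d$ and $m\geq2$, which contains the theorem of \cite{EP} on
two-point marginals. All of the proofs can be checked by hand.

\section{Three marginals in $\R^2$ for which the error exceeds $39\%$}
We call an atom of $\mu_i$ a point of \emph{color} $i$, so that a Monge plan is a partition of the points
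into triples containing one point of each color. Our example consists of four small clusters joined by
long chains of points. Chains are used in a similar way in the planar hardness proofs of Spieksma and
Woeginger \cite{SW} and of Borgwardt and Patterson \cite{BP}. Ours are so finely spaced that they cost
almost nothing.

\begin{example}\label{ex:plane}
Label the edges of the complete graph on four vertices by $1,2,3$, giving opposite edges the same label;
each vertex then meets one edge of each label. Draw the graph in the plane, with polygonal edges and no
crossings, so that the edges leave each vertex $v$ in unit directions $\tau_1,\tau_2,\tau_3$ at mutual
angles of $120^\circ$. Here $\tau_k$ belongs to the edge with label $k$, and we suppress its dependence on
$v$. After a large enough dilation:
\begin{enumerate}
\item[(i)] the discs $D_v$ of radius $60$ around the vertices are disjoint, and the drawing meets each of
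them in exactly three radii;
\item[(ii)] two points on different edges at distance less than $30$ from each other are both within
distance $30$ of a common vertex.
\end{enumerate}
At each vertex $v$, set
\[
a_k=v-\tau_k,\qquad b_k=v+6\tau_k,\qquad w_k=v+10\tau_k\qquad(k=1,2,3),
\]
and place points of color $k$ at $a_k$ and at $b_k$. We call the part of an edge with label $k$ between
its two points $w_k$ a \emph{wire}. Divide each wire into $n\geq1$ arcs of equal length by points
$z_0,\dots,z_n$, where $z_0$ and $z_n$ are its ends. Place points of color $k$ at $z_1,\dots,z_n$, and
points of each of the other two colors at $z_0,\dots,z_n$.

The number $n$ may depend on the wire. Each color has $m$ distinct points, where $m-12$ is the sum of the
six values of $n$. Given $m\geq18$, we choose these values as nearly equal as possible, and let $\mu_i$ be
uniform on the points of color $i$.
\end{example}

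\begin{theorem}\label{thm:plane}
There is a constant $C_0$ such that, for every $m\geq18$, the marginals in Example \ref{ex:plane} satisfy
$mK\leq582+C_0/m$ and $mM\geq810$. In particular,
\[
\frac MK\geq\frac{135}{97}-O\Big(\frac1m\Big).
\]
\end{theorem}

Each wire has a surplus of one point in two of the colors. A general plan can send half of this surplus to
each end. A Monge plan would like to send all of it to one end, with every cluster receiving from all or
none of its wires; this is impossible because the graph is not bipartite. In addition, the points of a
cluster that receives nothing compete with each other for partners.

\begin{proof}
Throughout, $\{i,j,k\}=\{1,2,3\}$, and we give every point mass $1$, which multiplies costs by $m$.

\emph{Step 1: a cheap plan.} At each vertex and for each $k$, give weight $\frac12$ to the triple
$\{a_i,a_j,b_k\}$, which costs $3+31+31=65$. Also give weight $\frac12$ to the triple formed by $b_k$ and
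the points of colors $i,j$ at $w_k$, which costs $32$. On a wire with label $k$, for $l=1,\dots,n$, join
the point of color $k$ at $z_l$ to the points of colors $i,j$ at $z_{l-1}$ with weight $\frac12$, and to
those at $z_l$ with weight $\frac12$. Every point receives total weight $1$. A wire of length $\ell$ costs
at most $\ell^2/n$, and so
\[
mK\leq12\cdot\tfrac12(65+32)+C_0/m=582+C_0/m.
\]

\emph{Step 2: reduction to the clusters.} Suppose that some partition into triples has total cost $T<810$.
Then any two points of a triple are at distance less than $30$. By (i) and (ii), a triple that is not
contained in a single wire lies in one of the discs $D_v$; we call it a \emph{triple at $v$}. Let
$n_h(v,k)$ be the number of points of color $h$ that lie in triples at $v$ and on the wire with label $k$
at $v$.

The triples at $v$ contain equally many points of each color, so
\begin{equation}\label{eq:vertex}
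n_h(v,1)+n_h(v,2)+n_h(v,3)\quad\text{does not depend on }h.
\end{equation}
The same is true of the triples contained in a given wire. Hence, if the wire has label $k$ and joins $v$
to $v'$, then $n_i(v,k)+n_i(v',k)=n_k(v,k)+n_k(v',k)+1$ for $i\neq k$. In terms of the odd integers
$u_i(v,k):=2n_i(v,k)-2n_k(v,k)-1$, this reads
\begin{equation}\label{eq:wire}
u_i(v',k)=-u_i(v,k).
\end{equation}

Now discard the triples contained in a single wire. In the triples at $v$, move each wire point
$v+t\tau_k$, $t\geq10$, to $w_k$. This increases no distance within a triple, because every point $y$ of
such a triple that is not on this wire has $(y-v)\cdot\tau_k\leq6$.

\emph{Step 3: splitting the cost.} At a vertex, put $t_k(b_k)=1$, $t_k(w_k)=2$, and $t_k=0$ at the other
seven locations. Let $\Delta$ be the symmetric function on $\{0,1,2\}^2$ with
\[
\Delta(t,t)=0,\qquad\Delta(0,1)=\tfrac{59}2,\qquad\Delta(1,2)=16,\qquad\Delta(0,2)=\tfrac{179}2.
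\]
Put $\alpha=\frac32$ at $a_1,a_2,a_3$ and $\alpha=0$ elsewhere. For points $x,y$ of different colors,
define $s(x,y)$ by
\[
|x-y|^2=\alpha(x)+\alpha(y)+\sum_{k=1}^3\Delta(t_k(x),t_k(y))+s(x,y).
\]
Since $a_k$ and $b_k$ have the same color, the following table covers all cases.
\[
\begin{array}{c|ccccccccc}
x,y&a_i,a_k&a_i,b_k&a_i,w_k&b_k,w_k&w_k,w_k&a_k,w_k&b_i,b_k&b_i,w_k&w_i,w_k\\ \hline
|x-y|^2&3&31&91&16&0&121&108&196&300\\
s(x,y)&0&0&0&0&0&30&49&77&121
\end{array}
\]
For two colors $h,h'$, let $L_{hh'}(v,k)$ be the sum of $\Delta(t_k(x_h),t_k(x_{h'}))$ over the triples
$(x_1,x_2,x_3)$ at $v$. Let $S\geq0$ be the sum of $s$ over all pairs in all remaining triples. Each of
the twelve points $a_k$ belongs to two such pairs, so
\begin{equation}\label{eq:split}
T\geq36+\sum_{v,k}\sum_{h<h'}L_{hh'}(v,k)+S.
\end{equation}

\emph{Step 4: the cost of an edge.} Fix $v$ and $k$. The number $u_i$ is the sum of $t_k(x_i)-t_k(x_k)$
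over the triples at $v$. The triple containing $b_k$ adds $1$ to $u_i$ and $16$ to $L_{ik}$ if its point
$x_i$ is at $w_k$; otherwise it adds $-1$ to $u_i$ and $\frac{59}2$ to $L_{ik}$. Any other triple adds
either $0$ to both, or $\pm2$ to $u_i$ and $\frac{179}2$ to $L_{ik}$. Similarly, $u_i\neq u_j$ requires a
triple with $\{t_k(x_i),t_k(x_j)\}=\{0,2\}$. It follows that
\begin{equation}\label{eq:leg}
L_{ik}\geq16\cdot\one_{u_i>0}+\tfrac{59}2\,\one_{u_i<0}+\tfrac{179}2\,\one_{|u_i|\geq3},\qquad
L_{ij}\geq\tfrac{179}2\,\one_{u_i\neq u_j}.
\end{equation}
Call an edge \emph{regular} if $u_i=u_j\in\{-1,1\}$ at one of its ends, and hence at both. By
\eqref{eq:wire} and \eqref{eq:leg}, the two ends of any edge together contribute at least
$2(16+\frac{59}2)=91$ to \eqref{eq:split}. If the edge is not regular, they contribute at least
$91+179=270$.

\emph{Step 5: exactly one edge is not regular.} A regular edge has one \emph{open} end, where $u_i=u_j=1$
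and so $n_i=n_j=n_k+1$. It has one \emph{closed} end, where $u_i=u_j=-1$ and so $n_i=n_j=n_k$. If all three
edges at $v$ are regular, then \eqref{eq:vertex} forces their ends at $v$ to be all open or all closed.
Since the graph contains a triangle, the six edges cannot all be regular. If two or more were not regular,
we would have $T\geq36+4\cdot91+2\cdot270=940$. So exactly one edge is not regular, and the bounds
\eqref{eq:leg} already account for
\[
36+5\cdot91+270=761
\]
in \eqref{eq:split}.

\emph{Step 6: the cost of a closed vertex.} Both endpoints of the edge opposite to the irregular one meet
only regular edges. At one of them, $v$, all three ends are closed. The triples $\{b_1,a_2,a_3\}$ and
$\{a_1,b_2,a_3\}$ cannot both occur at $v$. So, for some $k$, the triple containing $b_k$ also contains a
point $y$, of color $i$ say, that is different from $a_i$. If $y$ is $b_i$, or is at $w_h$ with $h\neq k$,
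then $S\geq49$. If $y$ is at $w_k$, this triple adds $1$ to $u_i(v,k)=-1$, so some other triple adds $-2$.
Then $L_{ik}(v,k)\geq16+\frac{179}2$, which exceeds the bound \eqref{eq:leg} by $76$. In either case
$T\geq761+49=810$, a contradiction.
\end{proof}

\section{The sharp bound for three marginals with three-point supports}
We begin with a reduction that is used in this section and the next. If the marginals have mean zero, then
translating each $\mu_i$ by a vector $y_i$ adds the same constant $c(y_1,\dots,y_N)\geq0$ to the cost of
every plan. To prove an inequality $M\leq\rho K$ with $\rho\geq1$, we may therefore assume that all means
are zero.

Now let $N=m=3$. We identify a plan, multiplied by $3$, with a nonnegative array $g=(g_{abc})$ whose nine
\emph{slices}, obtained by fixing one index, each sum to $1$. We write $[abc]$ for the array with a single
entry $1$ in position $abc$. The cost of $g$ is $\frac23(V-G(g))$, where
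\[
V=\sum_{i,a}|x_i^a|^2,\qquad
G(g)=\sum_{a,b,c}g_{abc}\,(x_1^a\cdot x_2^b+x_1^a\cdot x_3^c+x_2^b\cdot x_3^c).
\]

\begin{example}\label{ex:nine}
Consider the following measures on $\R^3$, with atoms numbered in the order shown:
\begin{align*}
\mu_1&=\tfrac13\big(\delta_{(1,2,0)}+\delta_{(-1,0,-2)}+\delta_{(0,-2,2)}\big),\\
\mu_2&=\tfrac13\big(\delta_{(0,1,2)}+\delta_{(-2,-1,0)}+\delta_{(2,0,-2)}\big),\\
\mu_3&=\tfrac13\big(\delta_{(2,0,1)}+\delta_{(0,-2,-1)}+\delta_{(-2,2,0)}\big).
\end{align*}
Here $V=54$. For $i\neq j$ we have $x_i^a\cdot x_j^b=2$, except for the \emph{bad} pairs
$(a,b)=(1,2),(2,1),(3,3)$, where the product is $-4$. An array in which the bad pairs have total weight
$\beta$ therefore has $G=18-6\beta$, and its cost is $24+4\beta$. The only triples without a bad pair are
the rearrangements of $113$ and $223$. Giving these six triples weight $\frac12$ yields a plan, so $K=24$.
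Each of them contains the index $1$ an even number of times, whereas a Monge plan uses this index three
times. So every Monge plan has $\beta\geq1$, with equality for $[113]+[222]+[331]$. Thus $M=28=\frac76K$.
\end{example}

\begin{theorem}\label{thm:nine}
For every $d$ and all $\mu_1,\mu_2,\mu_3\in E_3$ on $\R^d$, we have $M\leq\frac76K$. When $d\geq3$, the
constant cannot be improved.
\end{theorem}

The proof uses a list of the extreme plans. Extreme arrays of this kind have been studied for a long time
\cite{BC}, and $g_1$ and $g_3$ below appear among the symmetric extreme plans in \cite{F}. We derive the
list for completeness.

\begin{lemma}\label{lem:vertices}
Up to permuting the three coordinates and renumbering the indices in each, an extreme plan with no entry
equal to $1$ is one of
\begin{align*}
g_1&=\tfrac12\big([113]+[131]+[311]+[223]+[232]+[322]\big),\\
g_2&=\tfrac12\big([111]+[222]+[123]+[213]+[331]+[332]\big),\\
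g_3&=\tfrac34[222]+\tfrac14\big([233]+[323]+[332]\big)+\tfrac12\big([113]+[131]+[311]\big),\\
g_4&=\tfrac23\big([111]+[222]\big)+\tfrac13\big([123]+[233]+[313]+[331]+[332]\big).
\end{align*}
\end{lemma}

\begin{proof}
By extremality, the support carries no nonzero array with all slice sums zero. The slice constraints have
rank $7$, so the support has at most $7$ elements. Each slice contains at least two of them, so there are
$6$ or $7$. Form a multigraph $H$ on the support, with an edge of color $i$ for each two-element slice in
coordinate $i$. Edges of the same color are disjoint, and the weights at the two ends of an edge sum to
$1$. In particular, all weights in a non-bipartite component are $\frac12$. The colored graph $H$
determines the support up to renumbering.

Suppose that there are $6$ elements. Then $H$ is cubic. It has no triple edge, so its components have at
least four vertices, and it is connected. By extremality it is not bipartite. If $H$ is simple, it is the
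triangular prism, whose proper edge coloring is unique up to permuting colors; this gives $g_1$. Otherwise
$H$ has a double edge, of colors $1$ and $2$ say. These colors form a $4$-cycle on the other four vertices,
since two more double edges would make $H$ bipartite. Color $3$ joins the ends of the double edge to two
vertices of this cycle, and these must be opposite, again because $H$ is not bipartite. This gives $g_2$.

Suppose that there are $7$ elements. Then $H$ has two edges of each color, six in all, so some component is
a tree. An array on the support with total sum zero, and with opposite values at the ends of each edge, has
all slice sums zero. Hence there is no second bipartite component, and the tree has either $7$ or at most
$4$ vertices. Let its two classes have sizes $s\geq t$ and weights $\theta$ and $1-\theta$. The total
weight is $3$, so $(s-t)(1-2\theta)=1$, and therefore $s-t\geq2$. Degrees are at most $3$, so
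$s+t-1\leq3t$. This leaves two cases. If $(s,t)=(3,1)$, then $\theta=\frac14$ and $H$ consists of a star
and a triangle; this gives $g_3$. If $(s,t)=(5,2)$, then $\theta=\frac13$, and $H$ consists of two vertices
of degree $3$ and their neighbors, exactly one of which is shared; this gives $g_4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nine}]
Sharpness follows from Example \ref{ex:nine}. For the inequality, let $g$ be an optimal extreme plan. If
some entry of $g$ is $1$, the other entries couple three $2$-empirical measures. Such measures always admit
a Monge solution (\cite[Theorem 1]{EP}, or Theorem \ref{thm:upper} below), so $M=K$. We may therefore
assume that $g$ is one of $g_1,\dots,g_4$, and that the means are zero. It suffices to find a convex
combination $h$ of Monge plans with $6(V-G(h))\leq7(V-G(g))$, that is,
\[
F:=V-7G(g)+6G(h)\geq0.
\]
Our $h$ will depend only on $g$. Since $F$ is a sum over the $d$ coordinates of $\R^d$, it is enough to
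check that $F\geq0$ for all real numbers $x_i^a$ with $\sum_ax_i^a=0$. Write
\[
x_i^1=p_i+q_i,\qquad x_i^2=-p_i+q_i,\qquad x_i^3=-2q_i,
\]
so that $V=\sum_i(2p_i^2+6q_i^2)$. For a permutation $\sigma$, the sum $\sum_ax_i^ax_j^{\sigma(a)}$ equals
\[
\begin{array}{ll}
\pm2p_ip_j+6q_iq_j&\text{for }\sigma=\mathrm{id},\ (12),\\
p_ip_j-3q_iq_j\pm3(p_iq_j+q_ip_j)&\text{for }\sigma=(23),\ (13),\\
-p_ip_j-3q_iq_j\pm3(p_iq_j-q_ip_j)&\text{for }\sigma=(123),\ (132),
\end{array}
\]
where the upper sign belongs to the first permutation in each line. We abbreviate
\begin{gather*}
A=\sum_{i<j}p_ip_j,\qquad B=\sum_{i<j}q_iq_j,\qquad C=\sum_{i\neq j}p_iq_j,\\
P=p_1+p_2,\qquad P'=p_1-p_2,\qquad Q=q_1+q_2,\qquad Q'=q_1-q_2.
\end{gather*}
We use the four Monge plans
\begin{align*}
h_0&=[111]+[222]+[333],&h_1&=[113]+[222]+[331],\\
h_2&=[123]+[232]+[311],&h_3&=[123]+[211]+[332],
\end{align*}
for which the formulas above give
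\begin{align*}
G(h_0)&=2A+6B,\\
G(h_1)&=2p_1p_2+Pp_3+6q_1q_2-3Qq_3-3(Pq_3+Qp_3),\\
G(h_2)&=-p_1p_2+Pp_3-3B+3(p_1q_2-q_1p_2)-3(P'q_3+Q'p_3),\\
G(h_3)&=-2p_1p_2-P'p_3+6q_1q_2-3Qq_3-3(P'q_3-Qp_3).
\end{align*}
Let $\bar h$ be the average of $h$ and its image under exchanging the indices $1$ and $2$ in all three
coordinates. This exchange changes the sign of every $p_i$, so passing to $\bar h$ deletes the terms in
parentheses. Let $\mathcal Sh$ be the average of $h$ over all permutations of the coordinates. Then
\[
G(\mathcal Sh_1)=\tfrac43A-2C,\qquad G(\mathcal S\bar h_1)=\tfrac43A,\qquad
G(\mathcal S\bar h_2)=\tfrac13A-3B.
\]

\emph{Case $g=g_1$.} Each two-coordinate marginal of $g$ is $\frac12(13)+\frac12(23)$, so $G(g)=A-3B$. With
$h=\frac12\mathcal S\bar h_1+\frac12\mathcal S\bar h_2$ we get
\[
F=V-2A+12B=\sum_{i<j}(p_i-p_j)^2+6(q_1+q_2+q_3)^2.
\]

\emph{Case $g=g_2$.} The marginal on the first two coordinates is $\frac12\mathrm{id}+\frac12(12)$, and the
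other two are $\frac12(13)+\frac12(23)$. So $G(g)=6q_1q_2+Pp_3-3Qq_3$. Let $h_3'$ be $h_3$ with its first
two coordinates exchanged. With $6h=4\bar h_1+\bar h_3+\bar h_3'$ we get
\begin{align*}
F&=V+4p_1p_2-3Pp_3-6q_1q_2+3Qq_3\\
&=(2P^2-3Pp_3+2p_3^2)+\tfrac32(Q^2+2Qq_3+4q_3^2)+\tfrac92Q'^2.
\end{align*}

\emph{Case $g=g_3$.} Each two-coordinate marginal is $\frac14\mathrm{id}+\frac12(13)+\frac14(23)$, so
$G(g)=\frac54A-\frac34B-\frac34C$. With $h=\frac13\mathcal Sh_1+\frac23\mathcal S\bar h_1$ we get
\[
F=V-\tfrac34A+\tfrac{21}4B+\tfrac54C
=\tfrac1{16}\sum_{i<j}\big(f_+(p_i+p_j,q_i+q_j)+f_-(p_i-p_j,q_i-q_j)\big),
\]
where $f_+(s,t)=5s^2+10st+45t^2$ and $f_-(s,t)=11s^2-10st+3t^2$.

\emph{Case $g=g_4$.} The marginal on the first two coordinates is $\frac23\mathrm{id}+\frac13(123)$, and
the other two are $\frac13(\mathrm{id}+(13)+(23))$. So
$G(g)=p_1p_2+3q_1q_2+(p_1q_2-q_1p_2)+\frac43Pp_3$. Take $6h=\frac52h_0+\frac52\bar h_1+h_2$. Using
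$2(p_1q_2-q_1p_2)=P'Q-PQ'$, we get
\begin{align*}
F&=V+2p_1p_2+6q_1q_2-\tfrac56Pp_3+\tfrac92Qq_3-2P'Q+2PQ'-3P'q_3-3Q'p_3\\
&=\tfrac32\big(Q'+\tfrac23P-p_3\big)^2+\tfrac16(5P^2+7Pp_3+3p_3^2)\\
&\qquad+\tfrac12(P'-2Q-3q_3)^2+\tfrac12(5Q^2-3Qq_3+3q_3^2).
\end{align*}

In each case $F$ is a positive combination of squares and of binary quadratic forms with positive leading
coefficient and negative discriminant. Hence $F\geq0$.
\end{proof}

\section{An upper bound for any number of marginals with $m$-point supports in $\R^d$}
We now show that the existence theorem for $m=2$ in \cite{EP} is the first case of a general estimate. As
in \cite{BCS,KM}, we match all marginals to a reference marginal. The additional idea is to correlate the
random matchings, so that they always contain one complete $N$-tuple drawn from the optimal plan. The
constant $3/2$ in the second assertion is that of Kuroki and Matsui \cite{KM}; we include a proof in order
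to have it relative to $K$.

\begin{theorem}\label{thm:upper}
Let $m\geq2$ and $\mu_1,\dots,\mu_N\in E_m$ on $\R^d$. Then
\[
M\leq\Big(2-\frac1{m-1}\Big)K.
\]
If $N=3$, then also $M\leq\frac32K$.
\end{theorem}

\begin{proof}
Assume that the means are zero. Let $\omega=(\omega_1,\dots,\omega_N)$ be a random tuple of indices, each
uniform on $\{1,\dots,m\}$, such that the points $X_j=x_j^{\omega_j}$ have an optimal plan as their joint
law. Fix $r$ and put $U_j=X_j-X_r$. The identity
\begin{equation}\label{eq:id}
c(x_1,\dots,x_N)=N\sum_j|x_j-x_r|^2-\Big|\sum_j(x_j-x_r)\Big|^2
\end{equation}
gives $K=I_r-J_r$, where $I_r=N\sum_j\E|U_j|^2$ and $J_r=\E|\sum_jU_j|^2$. The average of $I_r$ over $r$ is
$2K$, so the average of $J_r$ is $K$.

By the Birkhoff--von Neumann Theorem, there is for each $j$ a law $\lambda_j$ on permutations with
\[
\lambda_j\{\sigma:\sigma(a)=b\}=\mathbb P(\omega_j=b\mid\omega_r=a)\quad\text{for all }a,b.
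\]
In particular, $\lambda_r$ is concentrated on the identity. Let $\sigma_1,\dots,\sigma_N$ be random
permutations with these laws, coupled in any way, and put $Z(a)=\sum_j(x_j^{\sigma_j(a)}-x_r^a)$. Applying
\eqref{eq:id} to the resulting random Monge plan, we obtain
\begin{equation}\label{eq:round}
M\leq I_r-\frac1m\,\E\sum_a|Z(a)|^2.
\end{equation}

For the first assertion, draw $\omega$, and then draw each $\sigma_j$ from $\lambda_j$ conditioned on
$\sigma_j(\omega_r)=\omega_j$. The law of $\sigma_j$ given $\omega_r$ is then $\lambda_j$, so
\eqref{eq:round} applies. Moreover $Z(\omega_r)=\sum_jU_j$. The means are zero, so $\sum_aZ(a)=0$, and the
Cauchy--Schwarz inequality gives
\[
\sum_a|Z(a)|^2\geq|Z(\omega_r)|^2+\frac1{m-1}\Big|\sum_{a\neq\omega_r}Z(a)\Big|^2
=\frac m{m-1}|Z(\omega_r)|^2.
\]
Thus $M\leq I_r-J_r/(m-1)$, and we average over $r$.

For the second assertion, let $\{i,j,r\}=\{1,2,3\}$ and take $\sigma_i$ and $\sigma_j$ independent. With
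$Y_i=\E(U_i\mid\omega_r)$ and $Y_j=\E(U_j\mid\omega_r)$, we have
\[
\frac1m\,\E\sum_a|Z(a)|^2=\E|Y_i+Y_j|^2+\E|U_i-Y_i|^2+\E|U_j-Y_j|^2\geq\tfrac12J_r,
\]
because $J_r=\E|Y_i+Y_j|^2+\E|(U_i-Y_i)+(U_j-Y_j)|^2$. Averaging \eqref{eq:round} over $r$ gives
$M\leq\frac32K$.
\end{proof}

All three theorems can be restated for Wasserstein barycenters, which are the minimizers of
$\Phi(\nu)=\sum_iW_2^2(\nu,\mu_i)$.

\begin{corollary}
Let $m\geq2$, let $\mu_1,\dots,\mu_N\in E_m$ be not all equal, and put
$R=\min_{\nu\in E_m}\Phi(\nu)/\min_\nu\Phi(\nu)$. Then $R\leq2-1/(m-1)$. For $N=m=3$ and $d\geq3$, the
largest possible value of $R$ is $7/6$. For $N=3$ and any $d\geq2$, the supremum of $R$ over all $m$ and
all marginals lies between $135/97$ and $3/2$.
\end{corollary}

\begin{proof}
We use the argument of \cite{AC}, which rests on the identity
$c(x_1,\dots,x_N)=N\min_y\sum_i|x_i-y|^2$. Gluing optimal couplings of $\nu$ with the $\mu_i$ gives a plan
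of cost at most $N\Phi(\nu)$. If $\nu\in E_m$, these couplings can be taken to be permutations, and we
obtain a Monge plan. Conversely, the image $\nu$ of a plan $\gamma$ under the map $\frac1N\sum_ix_i$
satisfies $N\Phi(\nu)\leq\int c\,d\gamma$, and it lies in $E_m$ if $\gamma$ is a Monge plan. Hence
$R=M/K$, and the claims follow from Theorems \ref{thm:plane}, \ref{thm:nine} and \ref{thm:upper}.
\end{proof}

\section{Discussion}
The small errors seen in the random experiments of \cite{EP} do not reflect the worst case. With three
points per marginal the error reaches one sixth in $\R^3$, and with many points it passes $39\%$ in the
plane. Three questions remain.
\begin{enumerate}
\item We have not determined the worst ratio for three marginals and unrestricted $m$; it lies in
$[135/97,3/2]$. The positions $-1$, $6$ and $10$ in Example \ref{ex:plane} were chosen to give a large
ratio with simple arithmetic, and we see no reason to think that the example is optimal.
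\item For $N=m=3$ and $d=2$, Theorem \ref{thm:nine} gives only an upper bound, since Example
\ref{ex:nine} is not planar. It would be interesting to know the exact constant in this case.
\item The bound $2-1/(m-1)$ is exact for $m=2$. We do not claim that it is sharp for any $m\geq3$, and the
best bound that is independent of $N$ and $d$ remains to be found.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AC} M. Agueh and G. Carlier, \emph{Barycenters in the Wasserstein space}, SIAM J. Math. Anal.
\textbf{43} (2011), 904--924.
\bibitem{BCS} H.-J. Bandelt, Y. Crama and F. C. R. Spieksma, \emph{Approximation algorithms for
multi-dimensional assignment problems with decomposable costs}, Discrete Appl. Math. \textbf{49} (1994),
25--50.
\bibitem{BP} S. Borgwardt and S. Patterson, \emph{On the computational complexity of finding a sparse
Wasserstein barycenter}, arXiv:1910.07568.
\bibitem{BC} R. A. Brualdi and J. Csima, \emph{Extremal plane stochastic matrices of dimension three},
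Linear Algebra Appl. \textbf{11} (1975), 105--133.
\bibitem{CS} Y. Crama and F. C. R. Spieksma, \emph{Approximation algorithms for three-dimensional
assignment problems with triangle inequalities}, European J. Oper. Res. \textbf{60} (1992), 273--279.
\bibitem{EP} P. Emami and B. Pass, \emph{On the existence of Monge solutions to multi-marginal optimal
transport with quadratic cost and uniform discrete marginals}, arXiv:2401.12417.
\bibitem{F} G. Friesecke, \emph{A simple counterexample to the Monge ansatz in multimarginal optimal
transport, convex geometry of the set of Kantorovich plans, and the Frenkel--Kontorova model}, SIAM J.
Math. Anal. \textbf{51} (2019), 4332--4355.
\bibitem{GS} W. Gangbo and A. \'Swi\k{e}ch, \emph{Optimal maps for the multidimensional
Monge--Kantorovich problem}, Comm. Pure Appl. Math. \textbf{51} (1998), 23--45.
\bibitem{KM} Y. Kuroki and T. Matsui, \emph{An approximation algorithm for multidimensional assignment
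problems minimizing the sum of squared errors}, Discrete Appl. Math. \textbf{157} (2009), 2124--2135.
\bibitem{L} J. von Lindheim, \emph{Simple approximative algorithms for free-support Wasserstein
barycenters}, arXiv:2203.05267.
\bibitem{SW} F. C. R. Spieksma and G. J. Woeginger, \emph{Geometric three-dimensional assignment
problems}, European J. Oper. Res. \textbf{91} (1996), 611--618.
\end{thebibliography}
\end{document}
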